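# Optimal Hypervolume Distributions, Multiplicative Approximations, and the Inequality of the Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume-based algorithms try to place $\mu$ points on a Pareto front so that the dominated volume is maximal. Friedrich, Neumann, and Thyssen proved that, on linear fronts and on the convex fronts $f(x)=c/x$, this placement also has the best multiplicative approximation ratio if both extreme points must be included. We give one short proof for both classes of fronts and both quality measures. We assign a number to each pair of neighboring points. The minimum of these numbers determines the approximation ratio, their quadratic mean determines the hypervolume, and their arithmetic or geometric mean is constant. The theorem, including uniqueness of both optima, is then the inequality of the means. We also deduce the optimal hypervolume distribution for arbitrary reference points and show that exactly one reference point leads to the best overall approximation.

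## 1 Introduction

A problem with conflicting objectives has a whole front of optimal trade-offs, and an evolutionary algorithm has to represent this front by a population of limited size. The hypervolume indicator [10] rates a population by the volume that it dominates. The approximation ratio [8] is the factor by which the population must be scaled to dominate the entire front. The first measure can be evaluated without knowing the front, whereas the second gives a guarantee for every trade-off. It is therefore natural to ask when the two measures select the same population.

For general bi-objective fronts, Bringmann and Friedrich [2] compared the measures asymptotically. Friedrich, Neumann, and Thyssen [6] proved exact agreement for linear fronts and for $f(x)=c/x$, among the sets containing both extreme points (Theorems 2 and 3 of [6]). Their proof first establishes a criterion for optimal approximations by an iterated comparison of two point sets. It then locates the hypervolume optimum, using a theorem of Auger et al. [1] for linear fronts and a gradient calculation for $c/x$. Finally, it checks the criterion for each class separately. Their extension to arbitrary reference points uses a theorem of Brockhoff [3] for linear fronts and three further gradient calculations for $c/x$.

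Linear fronts have been studied repeatedly. That equal spacing maximizes the hypervolume goes back to Emmerich, Deutz, and Beume [5] and to [1]. A recent derivation from first-order conditions appears in [4]. The work closest to our argument is by Zheng and Doerr [9]. For the discrete linear front of OneMinMax, they bound the approximation ratio in terms of the largest gap and express the hypervolume through the sum of the squared gaps. On linear fronts, our two basic identities are continuous versions of these observations.

Our aim is to obtain the whole theorem of [6] from a single inequality. The new step is to describe each gap by the reciprocal $q_i$ of its approximation ratio. On both classes of fronts, the hypervolume is then a decreasing affine function of $\sum q_i^2$, and the two optimization problems become the two halves of one chain of means. The proof needs no derivatives, no optimality criterion, and no earlier result on hypervolume distributions.

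Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 derives the results on the reference point. We conclude in Section 5.

## 2 Hypervolume and Approximation Ratio

Both objectives are maximized. A front is the graph of a decreasing function $f\colon[x_{\min},x_{\max}]\to[y_{\min},y_{\max}]$, where $0<x_{\min}<x_{\max}$, $y_{\min}=f(x_{\max})>0$, and $y_{\max}=f(x_{\min})$. We treat

- *linear* fronts $f(x)=cx+d$ with $c<0$, and
- *reciprocal* fronts $f(x)=c/x$ with $c>0$.

The linear and convex fronts of [6] are those with $x_{\min}=y_{\min}=1$.

A solution set is written as $X=\{x_1<\dots<x_\mu\}\subseteq[x_{\min},x_{\max}]$, and we put $y_i=f(x_i)$. We call $X$ *evenly spaced* if the $x_i$ form an arithmetic progression on a linear front, or a geometric progression on a reciprocal front.

### 2.1 Hypervolume indicator

For a reference point $r=(r_1,r_2)$, the hypervolume $\mathrm{HYP}_r(X)$ is the area of $\bigcup_i\,[r_1,x_i]\times[r_2,y_i]$. If $r_1\le x_1$ and $r_2\le y_\mu$, cutting this region into vertical strips gives

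$$
\mathrm{HYP}_r(X)=\sum_{i=1}^{\mu}x_iy_i-\sum_{i=1}^{\mu-1}x_iy_{i+1}-r_1y_1-r_2x_\mu+r_1r_2. \tag{1}
$$

### 2.2 Approximations

**Definition 1.** The approximation ratio $\mathrm{APP}(X)$ is the least $\delta\ge1$ such that every point $(x,y)$ of the front satisfies $x\le\delta x_j$ and $y\le\delta y_j$ for some $j$.

### 2.3 Means

Let $M$ denote the arithmetic mean if the front is linear, and the geometric mean if it is reciprocal. The only outside result that we use is the inequality of the means [7, Chapter II]. For positive numbers $q_1,\dots,q_n$,

$$
\min_i q_i\;\le\;M(q_1,\dots,q_n)\;\le\;\sqrt{\frac{q_1^2+\dots+q_n^2}{n}}, \tag{2}
$$

and each of the two inequalities is an equality if and only if $q_1=\dots=q_n$.

Scaling the two axes by positive factors preserves approximation ratios and even spacing, and it multiplies all hypervolumes by one constant. Use the factors $-2c/d$ and $2/d$ for a linear front, where $d=y_{\min}-cx_{\max}>0$. Use $1/\sqrt c$ on both axes for a reciprocal front. The front then becomes an arc of $x+y=2$ or of $xy=1$, that is, of the curve

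$$
M(x,y)=1.
$$

We call this the *normal form*.

## 3 Results for fixed extreme points

Let $\mu\ge2$, and let $\mathcal X(\mu,f)$ consist of the solution sets of size $\mu$ with $x_1=x_{\min}$ and $x_\mu=x_{\max}$. Fix any reference point $r\le(x_{\min},y_{\min})$. By (1), its choice changes the hypervolume on $\mathcal X(\mu,f)$ only by an additive constant, so we write $\mathrm{HYP}(X)$.

**Definition 2.** An *optimal hypervolume distribution* $X^{\mathrm{HYP}}_{\mathrm{opt}}(\mu,f)$ maximizes $\mathrm{HYP}$ on $\mathcal X(\mu,f)$. An *optimal approximation distribution* $X^{\mathrm{APP}}_{\mathrm{opt}}(\mu,f)$ minimizes $\mathrm{APP}$ on $\mathcal X(\mu,f)$.

### 3.1 The approximation ratio of a solution set

The region dominated by $X$ is bounded by a staircase with inner corners $(x_i,y_{i+1})$. In normal form, we assign to these corners the numbers

$$
q_i:=M(x_i,y_{i+1})=
\begin{cases}
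1-(x_{i+1}-x_i)/2 & \text{on a linear front,}\\[2pt]
\sqrt{x_i/x_{i+1}} & \text{on a reciprocal front,}
\end{cases}
\tag{3}
$$

for $1\le i<\mu$. Note that $0<q_i<1$.

**Lemma 1.** *Every solution set $X$, with or without the extreme points, satisfies*

$$
\mathrm{APP}(X)=\max\left\{\frac{y_{\max}}{y_1},\ \frac1{q_1},\ \dots,\ \frac1{q_{\mu-1}},\ \frac{x_{\max}}{x_\mu}\right\}.
$$

*Proof.* The $j$-th point approximates a point $(x,y)$ of the front with factor $x/x_j$ if $x_j\le x$, and with factor $y/y_j$ if $x_j\ge x$. The ranges $x\le x_1$ and $x\ge x_\mu$ therefore give the first and the last term.

For $x_i\le x\le x_{i+1}$, the best factor is $\rho=\min\{x/x_i,\ y/y_{i+1}\}$, and

$$
1=M(x,y)\ge M(\rho x_i,\rho y_{i+1})=\rho\,q_i .
$$

Equality holds for $(x,y)=(x_i,y_{i+1})/q_i$. This point has mean $1$ and satisfies $x>x_i$ and $y>y_{i+1}$, so it lies on the front between the two neighbors. ∎

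### 3.2 Analytic results for linear and reciprocal fronts

The following theorem contains Theorems 2 and 3 of [6].

**Theorem 2.** *Let $f$ be a linear or reciprocal front and $\mu\ge2$. The evenly spaced set in $\mathcal X(\mu,f)$ is both the unique maximizer of $\mathrm{HYP}$ and the unique minimizer of $\mathrm{APP}$. In particular,*

$$
X^{\mathrm{HYP}}_{\mathrm{opt}}(\mu,f)=X^{\mathrm{APP}}_{\mathrm{opt}}(\mu,f).
$$

*Proof.* We work in normal form and let $X\in\mathcal X(\mu,f)$. By (3), the sum of the $q_i$ telescopes on a linear front, and their product telescopes on a reciprocal front. Hence $m:=M(q_1,\dots,q_{\mu-1})$ does not depend on $X$.

Next, there are constants $C$ and $K>0$, independent of $X$, with

$$
\mathrm{HYP}(X)=C-K\sum_{i=1}^{\mu-1}q_i^2 .
$$

On a reciprocal front this is (1), because $x_iy_i=1$ and $x_iy_{i+1}=q_i^2$. On a linear front, $X$ dominates the same region as the whole front, except for $\mu-1$ right isosceles triangles with legs $x_{i+1}-x_i=2(1-q_i)$. Their total area $2\sum(1-q_i)^2$ equals $2\sum q_i^2$ plus a constant, because $\sum q_i$ is constant.

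Lemma 1 and (2) now give

$$
\frac1{\mathrm{APP}(X)}\;=\;\min_i q_i\;\le\;m\;\le\;\sqrt{\frac{\sum_i q_i^2}{\mu-1}}\;=\;\sqrt{\frac{C-\mathrm{HYP}(X)}{K(\mu-1)}} .
$$

The left inequality bounds $\mathrm{APP}(X)$ from below, and the right one bounds $\mathrm{HYP}(X)$ from above. Each is an equality exactly when all $q_i$ are equal. By (3), this means that $X$ is evenly spaced. ∎

The optimal ratio is $1/m$. For $x_{\min}=y_{\min}=1$ in the original coordinates, it equals $\frac{d(\mu-1)}{d(\mu-2)-c+1}$ on a linear front and $c^{1/(2\mu-2)}$ on a reciprocal front.

## 4 Dependence on the reference point

The proof of the main theorem is complete. We now show that the remaining theorems of [6] follow from it and from Lemma 1.

From here on, all solution sets of size $\mu$ are allowed. We denote the optima by $\widehat X^{\mathrm{APP}}_{\mathrm{opt}}(\mu,f)$ and $\widehat X^{\mathrm{HYP}}_{\mathrm{opt}}(\mu,r,f)$. We extend a linear $f$ to $\mathbb R$ and put $t(x)=x$. We extend a reciprocal $f$ to $(0,\infty)$ and put $t(x)=\ln x$. Even spacing then means equal steps in $t$. By (3), $q_i$ is a strictly decreasing function of the step $t(x_{i+1})-t(x_i)$.

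### 4.1 Optimal approximations

**Theorem 3.** *Let $\mu\ge1$, let $x_{\min}=z_0<\dots<z_\mu=x_{\max}$ be evenly spaced, and let*

$$
\delta=1-\frac{c\,(x_{\max}-x_{\min})}{\mu d}\quad\text{(linear front)},\qquad
\delta=\left(\frac{x_{\max}}{x_{\min}}\right)^{1/(2\mu)}\quad\text{(reciprocal front)}.
$$

*Then $\widehat X=\{z_1/\delta,\dots,z_\mu/\delta\}$ is the unique minimizer of $\mathrm{APP}$, and $\mathrm{APP}(\widehat X)=\delta$.*

*Proof.* In normal form, $\delta=M(z_i,f(z_{i-1}))>1$ for every $i$. Hence

$$
(\hat x_i,\hat y_i):=\bigl(z_i,f(z_{i-1})\bigr)/\delta \tag{4}
$$

lies on the front, strictly between $z_{i-1}$ and $z_i$. The inner corners of $\widehat X$ are $(z_i,f(z_i))/\delta$, so all terms in Lemma 1 equal $\delta$.

Suppose that $\mathrm{APP}(X)\le\delta$. By Lemma 1, we have $x_1\le\hat x_1$ and $x_\mu\ge\hat x_\mu$, and no step of $X$ is longer than the corresponding step of $\widehat X$. Summing the steps forces equality everywhere, so $X=\widehat X$. ∎

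### 4.2 Optimal hypervolume distributions

We assume that some point of the front exceeds $r$ in both coordinates, since otherwise every set has hypervolume zero. In terms of $t$, the front is the interval $[a,b]=[t(x_{\min}),t(x_{\max})]$. The points of the extended curve that exceed $r$ in both coordinates form the open interval $(\alpha,\beta)$, where

$$
\alpha=t(r_1),\qquad \beta=t(f^{-1}(r_2)).
$$

On a reciprocal front, we set $\alpha=-\infty$ if $r_1\le0$ and $\beta=+\infty$ if $r_2\le0$.

Brockhoff [3] describes the optimum on a linear front as equally spaced between two auxiliary end points. We use such end points to reduce both classes to Theorem 2.

**Theorem 4.** *Let $\mu\ge2$ and*

$$
h=\min\left\{\frac{\beta-\alpha}{\mu+1},\ \frac{\beta-a}{\mu},\ \frac{b-\alpha}{\mu},\ \frac{b-a}{\mu-1}\right\}.
$$

*The unique maximizer of $\mathrm{HYP}_r$ is $X^*=\{x_1^*,\dots,x_\mu^*\}$, where $t(x_i^*)=\max\{\alpha,\,a-h\}+ih$.*

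*Proof.* Since $(\alpha,\beta)$ meets $[a,b]$, we have $0<h<\infty$. Put $\alpha'=\max\{\alpha,a-h\}$ and $\beta'=\min\{\beta,b+h\}$. By the definition of $h$,

$$
\beta'-\alpha'=\min\{\beta-\alpha,\ \beta-a+h,\ b-\alpha+h,\ b-a+2h\}=(\mu+1)h .
$$

Define $x_0^*$ and $x_{\mu+1}^*$ by the formula in the theorem, so that their $t$-values are $\alpha'$ and $\beta'$. Then $X^*$ lies on the front, because $\alpha'+h\ge a$ and $\beta'-h\le b$. The point $r'=(x_0^*,f(x_{\mu+1}^*))$ satisfies $r'\ge r$, and

$$
r_1'>r_1\ \Rightarrow\ x_1^*=x_{\min},\qquad r_2'>r_2\ \Rightarrow\ x_\mu^*=x_{\max}. \tag{5}
$$

Let $X$ be any solution set. A point with $t$-value outside $(\alpha,\beta)$ contributes no area. Replacing it by an unused point with $t$-value in $(\alpha,\beta)\cap[a,b]$ strictly increases the hypervolume. So we may assume that all $t$-values of $X$ lie in $(\alpha,\beta)\cap[a,b]\subseteq(\alpha',\beta')$. Then (1) gives

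$$
\mathrm{HYP}_r(X)=\mathrm{HYP}_{r'}(X)+(r_1'-r_1)\,y_1+(r_2'-r_2)\,x_\mu+(r_1r_2-r_1'r_2').
$$

By (5), $X^*$ maximizes the second and third terms, and the fourth term is constant.

The first term does not change when $x_0^*$ and $x_{\mu+1}^*$ are added to $X$, since their boxes have area zero. By Theorem 2, applied to $\mu+2$ points on the arc over $[x_0^*,x_{\mu+1}^*]$, its unique maximizer is $X^*$. If this arc is linear and leaves the positive quadrant, we first translate it there together with $r'$, which affects neither areas nor even spacing. ∎

We can now say exactly when the two optima agree.

**Corollary 5.** *Let $\mu\ge2$, and let $\delta$ be as in Theorem 3. Then $\widehat X^{\mathrm{HYP}}_{\mathrm{opt}}(\mu,r,f)=\widehat X^{\mathrm{APP}}_{\mathrm{opt}}(\mu,f)$ if and only if $r=(x_{\min},y_{\min})/\delta$.*

*Proof.* Continue the progression $z_i$ by one term, and put $\hat x_i=z_i/\delta$ for $0\le i\le\mu+1$. These points are evenly spaced. The point (4) lies on the extended curve also for $i=\mu+1$, so

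$$
\hat r:=(\hat x_0,f(\hat x_{\mu+1}))=(x_{\min},y_{\min})/\delta .
$$

The arc over $[\hat x_0,\hat x_{\mu+1}]$ contains the front in its interior. Applying Theorem 2 to this arc as above shows that $\widehat X$ is the unique maximizer of $\mathrm{HYP}_{\hat r}$.

Conversely, let $X^*=\widehat X$ in Theorem 4. Continuing both progressions by one step in each direction gives $r'=\hat r$. As $\widehat X$ contains neither extreme point, (5) gives $r=r'$. ∎

For $\mu=10$ and the fronts $3-x$ and $2/x$ on $[1,2]$, the corollary yields $(30/31,30/31)$ and $(2^{-1/20},2^{-1/20})$. These are the best reference points reported in [6].

### 4.3 Explicit formulas for linear fronts

Let $f(x)=cx+d$ on $[1,(1-d)/c]$. Theorem 3 gives the optimal ratio $\delta=\frac{c+(\mu+1)d-1}{\mu d}$ and the points $\frac1\delta\bigl(1-i\,\frac{c+d-1}{\mu c}\bigr)$. This is Theorem 5 of [6].

Theorem 4 gives $x_i^*=\max\{r_1,1-h\}+ih$ with

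$$
h=\min\left\{\frac{r_2-d-cr_1}{c(\mu+1)},\ \frac{r_2-d-c}{c\mu},\ \frac{1-d-cr_1}{c\mu},\ \frac{1-d-c}{c(\mu-1)}\right\}.
$$

Here $q_i=1+ch/d$, so Lemma 1 yields

$$
\mathrm{APP}(X^*)=\max\left\{\frac{c+d}{cx_1^*+d},\ \frac{d}{d+ch},\ \frac{1-d}{c\,x_\mu^*}\right\}.
$$

These are Theorems 6 and 7 of [6], with their parameters read as $M_1=f(x_0^*)-1$ and $M_2=x_{\mu+1}^*-1$.

The expressions printed for $M_1$ and $M_2$ in the arXiv version are not valid for every slope. For $f(x)=5-2x$, $\mu=2$, and $r=(3/2,1)$, they give the set $\{3/2,7/4\}$ with hypervolume $1/8$. The optimum is $\{5/3,11/6\}$ with hypervolume $1/6$.

### 4.4 Explicit formulas for reciprocal fronts

Let $f(x)=c/x$ on $[1,c]$. Theorem 3 gives the optimal ratio $c^{1/(2\mu)}$ and the points $c^{(2i-1)/(2\mu)}$. This is Theorem 8 of [6].

Theorem 4 gives $x_i^*=\max\{r_1,1/\lambda\}\,\lambda^i$ with

$$
\lambda=e^h=\min\left\{\Bigl(\frac{c}{r_1r_2}\Bigr)^{\frac1{\mu+1}},\ \Bigl(\frac c{r_2}\Bigr)^{\frac1\mu},\ \Bigl(\frac c{r_1}\Bigr)^{\frac1\mu},\ c^{\frac1{\mu-1}}\right\},
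$$

where terms containing a nonpositive $r_j$ are omitted. The outer terms in Lemma 1 are $\max\{\lambda r_1,1\}$ and $\max\{\lambda r_2,1\}$, and the inner terms equal $\sqrt\lambda>1$. Hence

$$
\mathrm{APP}(X^*)=\max\bigl\{\lambda r_1,\ \sqrt\lambda,\ \lambda r_2\bigr\}.
$$

The four candidates for $\lambda$ give cases 2, 3, 4, and 1 of Theorem 9 of [6], in this order. In case 3 we obtain $\lambda r_2=c\,(r_2/c)^{(\mu-1)/\mu}$. This value also appears within the proof in [6], but it is misprinted in the statement there.

## 5 Conclusions

After scaling, linear and reciprocal fronts are level curves of the arithmetic and the geometric mean. Evaluating this mean at the inner corners of a population gives numbers whose minimum determines the approximation ratio and whose quadratic mean determines the hypervolume. The theorem of Friedrich, Neumann, and Thyssen follows because a mean lying between the two is constant. An arbitrary reference point is handled by adding two auxiliary end points.

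The argument relies on the points of a bi-objective front being linearly ordered. We leave open whether a similar description by corners is useful for three or more objectives.
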